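\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\phi}{\varphi}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\sskip}{\mathsf{skip}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\prev}{\mathrm{prev}}
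\newcommand{\ran}{\mathrm{ran}}
\newcommand{\at}{\mathit{at}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\EXP}{\textsc{ExpTime}}

\title{Deciding ontic and epistemic change\\ with restricted event types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ditmarsch and Kooi showed that, under a seriality condition, a single event with ontic change can make any consistent formula true in a finite information state. They asked what remains possible when only certain events are available. We answer this for every finite repertoire of event types. A type fixes the frame of an update, that is, who observes what. Preconditions and postconditions are free, and any number of auxiliary atoms may be assigned. We prove three results. (i) It is decidable whether some sequence of events from a given repertoire realizes a given formula, which may involve common knowledge, in a given finite state. For goals without update operators the problem is 2\EXP-complete, and it is in \EXP\ for each fixed repertoire. (ii) It is decidable whether a given update can be replaced by one such sequence in all states where it is executable, up to bisimilarity and auxiliary atoms. (iii) If all types are $S5$ and any event may be the actual one, then the updates that can be so replaced depend only on which agents always observe at least as much as which others, and on which agents always observe everything.
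\end{abstract}

\section{Introduction}

An update model describes an event in two ways. Its preconditions and postconditions say what is tested and what is changed. Its frame says how the agents observe this: publicly, privately, with suspicion, and so on. Van Ditmarsch and Kooi \cite{dk} proved that updates with ontic change can transform any finite information state into any other, as long as a seriality condition is met. Their construction takes the frame of the target state as the frame of the update. It thus presupposes that every pattern of observation can be arranged, whereas in a given application only a few can. This makes a difference.

\begin{example}\label{ex.intro}
A coin lies under a cup, and Anne and Bill start out in a situation in which nobody can be mistaken. We want to make it common belief that both have consistent beliefs and that one of them is wrong: if the coin shows heads then Anne believes that it shows tails, and if it shows tails then Bill believes that it shows heads. There is a two-state model of this, so by \cite{dk} some event brings it about.

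Now suppose that we can only act in three ways: in front of both players, in front of one while the other knows that something is going on, or in front of one while the other notices nothing. We may say what we like, turn the coin, use any number of other coins, and go on as long as we wish. We will never succeed (Example~\ref{ex.formal}).
\end{example}

The final section of \cite{dk} asks which formulas can still be realized when the events are restricted. One way to restrict them is to list finitely many updates, with all their formulas. This has become the plan existence problem of epistemic planning, and it is undecidable \cite{ba}. The other way is that of Example~\ref{ex.intro}: list the \emph{types} of event and leave their content free. This is what is meant by `public announcements' or `private announcements', and it is the idea behind the action signatures of \cite{bm}. There are now infinitely many updates to choose from, plans are arbitrarily long, and the models grow without bound. We show that the problem is nevertheless decidable, with one algorithm for all finite repertoires of types. No conditions are imposed on the frames, so false beliefs are covered.

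\bigskip

Section~\ref{sec.logic} fixes the logic and lists the known results that we use. Section~\ref{sec.results} contains our contribution: $(i)$ realizability over a finite repertoire is decidable, and we determine its complexity (Theorem~\ref{th.main}); $(ii)$ it is decidable whether an update has a normal form over a given repertoire, with auxiliary atoms (Theorem~\ref{th.impl}); and $(iii)$ the $S5$ repertoires in which any event may be actual fall into finitely many classes, which we describe (Theorem~\ref{th.s5}). The main step is a combinatorial lemma on words, Lemma~\ref{lem.words}. Section~\ref{sec.other} compares our results and methods with earlier work.

\section{A logic with restricted events}\label{sec.logic}

\subsection{Language}

\begin{definition}[Language]
Let $A$ be a finite set of agents and $P$ a countably infinite set of atoms. Formulas and programs are those of propositional dynamic logic (PDL) over $A$:
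\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid [\alpha]\phi
\qquad\qquad
\alpha ::= a \mid {?\phi} \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* .
\]
For $B\subseteq A$ we write $B^*$ for $(\bigcup_{a\in B}a)^*$, so that $[B^*]$ is common knowledge or common belief. A formula is \emph{basic} if its only modalities are of the form $[a]$.
\end{definition}

Update operators $[\U,\e]$ can be added and effectively translated away again \cite{lcc}. So our decidability results also apply to formulas of the language of \cite{dk}. Complexity bounds refer to formulas without update operators.

\subsection{Structures}

\paragraph*{Epistemic model}
A \emph{frame} is a non-empty set with a binary relation $R(a)$ for each agent $a$. A \emph{model} $M=(S,R,V)$ adds a valuation $V:P\to\wp(S)$, and an \emph{epistemic state} is a pair $(M,s)$ with $s\in S$. We call a model \emph{finite} if $S$ is finite and only finitely many atoms are true somewhere. In a \emph{product} of frames two tuples are $a$-related iff they are $a$-related in every coordinate. A \emph{subframe} is any non-empty subset with the induced relations. A \emph{homomorphism} is a map that preserves all relations. Bisimilarity is defined as usual, by the clauses {\bf atoms}, {\bf forth} and {\bf back}; bisimilarity \emph{over} $P'\subseteq P$ requires {\bf atoms} for $P'$ only.

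\paragraph*{Update model}
An \emph{update model} $\U=(\E,\R,\pre,\post)$ \cite{bms,lcc,dk} is a finite frame of events, with a precondition $\pre(\e)$ for each event and a postcondition $\post(\e)(p)$ for each event and atom. We say that $\e$ \emph{assigns} $p$ if $\post(\e)(p)\neq p$. Only finitely many atoms are assigned. An \emph{update} is a pair $(\U,\e)$, where $\e$ is the actual event.

\begin{definition}[Type, repertoire, plan]
A \emph{type} is a finite frame with an actual event, $(\F,\e)$. A \emph{repertoire} $\Rep$ is a finite non-empty set of types. An \emph{$\Rep$-update} is an update whose frame and actual event form a type in $\Rep$. An \emph{$\Rep$-plan} is a finite non-empty sequence of $\Rep$-updates.
\end{definition}

The \emph{public} type has one event, accessible to all agents. The \emph{semi-private} type for $B\subseteq A$ has two events, with the identity relation for agents in $B$ and the universal relation for the others. The \emph{private} type for $B$ has an actual event $\e$ and an event $\sskip$. Here agents in $B$ have the identity relation, and the others have the relation $\{(\e,\sskip),(\sskip,\sskip)\}$.

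\subsection{Semantics}

Formulas are interpreted as usual. The model $M\otimes\U$ lives on the subframe of the product of $M$ and $\U$ consisting of the pairs $(s,\e)$ with $M,s\models\pre(\e)$. An atom $p$ is true at $(s,\e)$ iff $M,s\models\post(\e)(p)$. The update $(\U,\e)$ is \emph{executable} in $(M,s)$ if $M,s\models\pre(\e)$, and its \emph{result} is then $(M\otimes\U,(s,\e))$. Plans are executed step by step. Truth, executability and results respect bisimilarity.

We allow the planner to be uncertain about the actual state, and we allow some facts to be beyond his control.

\begin{definition}[Realizability]
An \emph{instance} $(\Rep,M,S_0,Q,\phi)$ consists of a repertoire, a finite model $M=(S,R,V)$, a non-empty set $S_0\subseteq S$, a finite set $Q$ of \emph{protected} atoms, and a \emph{goal} $\phi$. It is \emph{realizable} if there is an $\Rep$-plan that assigns no atom of $Q$ and that, for every $s\in S_0$, is executable in $(M,s)$ with a result satisfying $\phi$.
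\end{definition}

\begin{example}\label{ex.formal}
The goal of Example~\ref{ex.intro} is
\[
[A^*]\bigl(\dia{a}\top\wedge\dia{b}\top\wedge(p\to[a]\neg p)\wedge(\neg p\to[b]p)\bigr).
\]
Execute public, semi-private and private updates in an $S5$ model. The states of the result are tuples, and a coordinate that is at $\sskip$ stays there along every arrow. Suppose that a state $x$ is not accessible from itself for some agent. Then some coordinate of $x$ is the actual event of a private type that excludes this agent. So every successor of $x$ for this agent has more coordinates at $\sskip$ than $x$ has. The goal requires an infinite path of such steps, and there is none.
\end{example}

\subsection{Known results}

We use three standard facts. The first is the filtration lemma for PDL.

\begin{fact}\label{fact.filt}
Let $\Gamma$ be a Fischer--Ladner closed set of formulas, and let $g$ be a homomorphism from the frame of a model $K$ onto the frame of a model $X$. Assume, for all $u,v$ in $K$:
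\begin{enumerate}
\item $u$ and $g(u)$ agree on the atoms in $\Gamma$;
\item if $g(u)=g(v)$, then $u$ and $v$ agree on $\Gamma$;
\item if $g(v)$ is an $a$-successor of $g(u)$ and $[a]\psi\in\Gamma$ is true at $u$, then $\psi$ is true at $v$.
\end{enumerate}
Then $u$ and $g(u)$ agree on $\Gamma$.
\end{fact}

The usual proof \cite[Chapter~6]{hkt} needs only these assumptions. Along with the conclusion it shows for all $[\alpha]\psi\in\Gamma$ that $g$ preserves $\alpha$-steps and that clause~3 holds with $\alpha$ in place of $a$.

\begin{fact}[\cite{barwise,odds}]\label{fact.char}
For a finite epistemic state and a finite $P'\subseteq P$ one can compute a \emph{characteristic formula}, which is true exactly in the states bisimilar to it over $P'$.
\end{fact}

\begin{fact}[\cite{ej,wilke}]\label{fact.mu}
Satisfiability in the modal $\mu$-calculus is decidable in exponential time, and satisfiable formulas have finite models. This also holds when formulas are given as systems of simultaneous fixed point equations, that is, as alternating parity automata on Kripke models. PDL translates into this format with polynomial growth.
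\end{fact}

\section{Semantic results}\label{sec.results}

\subsection{Belief change with restricted events}

\begin{theorem}\label{th.main}
Realizability is decidable, and for a realizable instance one can compute a plan. For goals without update operators:
\begin{enumerate}
\item the problem is 2\EXP-complete, and is so already for two agents;
\item for every fixed repertoire it is in \EXP, and for some fixed repertoire it is \EXP-complete.
\end{enumerate}
\end{theorem}

The upper bounds are proved in this subsection and the next. The lower bounds are Proposition~\ref{prop.hard} and Corollary~\ref{cor.s5}.

The first step is to remove preconditions and postconditions from the problem. As in the single-assignment construction of \cite{dk}, we store information in fresh atoms. If every event writes down that it took place, then all decisions can be left to the last update.

\begin{definition}[Solution]
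A \emph{solution} of an instance consists of types $(\F_1,\e_1),\dots,(\F_k,\e_k)\in\Rep$, with $k\geq1$, and a model $X$ on a subframe of $M\times\F_1\times\dots\times\F_k$. We require that every atom of $Q$ has the same value at a state of $X$ as at its first coordinate, and that for every $s\in S_0$ the tuple $(s,\e_1,\dots,\e_k)$ belongs to $X$ and satisfies $\phi$.
\end{definition}

Replacing $M$ by its bisimulation contraction does not affect realizability. So we assume from now on that each state $s$ of $M$ is the only state of $M$ satisfying some basic formula $\delta_s$.

\begin{proposition}\label{prop.sol}
An instance is realizable iff it has a solution.
\end{proposition}

\begin{proof}
The model produced by a successful plan is a solution. Conversely, let $X$ be a solution. By duplicating a coordinate we may assume $k\geq2$. Take fresh \emph{recording atoms} $r_s$ for $s\in S$, and $r_{i,\f}$ for $i<k$ and $\f\in\F_i$.

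For $i<k$, update $i$ has type $(\F_i,\e_i)$ and all its preconditions are $\top$. Its event $\f$ makes $r_{i,\f}$ true and the other $r_{i,\f'}$ false. In addition, all events of the first update perform $r_s:=\delta_s$ for all $s$. These updates produce the full product $M\times\F_1\times\dots\times\F_{k-1}$. In it, the state $x=(s,\f_1,\dots,\f_{k-1})$ is defined by $d_x=r_s\wedge\bigwedge_i r_{i,\f_i}$.

The last update has type $(\F_k,\e_k)$, with
\[
\pre(\f)=\bigvee\{d_x\mid (x,\f)\in X\},\qquad
\post(\f)(p)=\bigvee\{d_x\mid (x,\f)\in X\text{ and }X,(x,\f)\models p\}
\]
for the atoms $p\notin Q$ that occur in $\phi$. It also sets the recording atoms to false. The result has the frame of $X$ and agrees with $X$ on the atoms of $\phi$.
\end{proof}

The difficulty is that $k$ must be finite but is not bounded in advance. We cannot simply pass to an infinite product.

\begin{example}\label{ex.inf}
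Take one agent, a model with one reflexive state, and the single type with actual event $\e$ and arrows $\e\to\e$, $\e\to\f$, $\f\to\f$. Every plan produces a finite partial order. There is a maximal state above the actual one, so the goal $[a](\dia{a}p\wedge\dia{a}\neg p)$ is not realizable. But the goal is true in a subframe of the infinite power: take the sequences $\f^n\e\e\e\cdots$, with $p$ true for even $n$.
\end{example}

We therefore look at a solution differently. Unravel it into a tree. Each coordinate becomes a homomorphism from that tree to a type. The purpose of these homomorphisms is to keep apart nodes that must not be linked, or must not be identified.

\begin{definition}[Separation problem]
A \emph{separation problem} consists of a finite frame $(\E,\R)$ for a finite set $I$ of agents, a set $\E_0\subseteq\E$, a formula $\chi$ over $I$, and a finite set of \emph{conflicts} $(\theta,\theta',Z)$, where $\theta,\theta'$ are formulas and $Z\subseteq\E\times\E$.

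A \emph{tree} is a model with a root, from which every node is reached by exactly one $I$-labelled path. A \emph{thread} is a homomorphism from a tree to $(\E,\R)$ that maps the root into $\E_0$. A set $H$ of threads on a tree \emph{separates} if for each conflict $(\theta,\theta',Z)$ and all nodes $u\models\theta$ and $v\models\theta'$ there is an $h\in H$ with $(h(u),h(v))\notin Z$. The problem is \emph{positive} if some tree satisfies $\chi$ at its root and has a finite non-empty set of threads that separates.
\end{definition}

We associate a separation problem with each instance. Let $(\E,\R)$ be the disjoint union of the types in $\Rep$ and let $\E_0$ be the set of their actual events. Let $I=A\cup\{\iota\}$, where $\iota$ is new and $\R(\iota)$ is the identity. The only use of $\iota$ is to join the states in $S_0$ under one root. Take fresh atoms $\at_s$ for $s\in S$. Let $\mathit{loc}$ be a formula saying: exactly one $\at_s$ is true, the atoms of $Q$ have the values that they have at this $s$, and each $a$-successor satisfies $\at_t$ for some $t$ with $(s,t)\in R(a)$, for all $a\in A$. Put
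\[
\chi=\bigwedge_{s\in S}\neg\at_s\ \wedge\bigwedge_{a\in A}[a]\bot\ \wedge\bigwedge_{s\in S_0}\dia{\iota}(\at_s\wedge\phi)\ \wedge\ [\iota][A^*]([\iota]\bot\wedge\mathit{loc}).
\]
With $\Gamma$ the Fischer--Ladner closure of $\phi$, the conflicts are
\[
\begin{array}{ll}
(\at_s\wedge[a]\psi,\ \at_t\wedge\neg\psi,\ \R(a)) & \text{for }[a]\psi\in\Gamma\text{ and }(s,t)\in R(a),\\[2pt]
(\at_s\wedge\psi,\ \at_s\wedge\neg\psi,\ \id_\E) & \text{for }\psi\in\Gamma\text{ and }s\in S.
\end{array}
\]
This problem has size polynomial in that of the instance.

\begin{proposition}\label{prop.sep}
An instance has a solution iff its separation problem is positive.
\end{proposition}

\begin{proof}
Let $X$ be a solution. Make $\at_s$ true where the first coordinate is $s$, add a root with $\iota$-arrows to the states $(s,\e_1,\dots,\e_k)$ for $s\in S_0$, and unravel. The resulting tree satisfies $\chi$. Let $h_i$ map the root to $\e_i$ and every other node to its $\F_i$-coordinate. If two nodes in a conflict were not separated by any $h_i$, the corresponding states of $X$ would be $a$-related (first kind of conflict) or equal (second kind). Both contradict the formulas that they satisfy.

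Conversely, let $h_1,\dots,h_k$ separate on a tree satisfying $\chi$. A tree is connected, so each $h_i$ stays within one type $(\F_i,\e_i)$. Let $K$ be the tree without its root. For $u\in K$ put $g(u)=(s,h_1(u),\dots,h_k(u))$, where $u\models\at_s$. By $\mathit{loc}$, this is a homomorphism into the product. Let $X$ be its image, as a subframe. The second kind of conflict gives clause~2 of Fact~\ref{fact.filt}, and the first kind gives clause~3. By clause~2 and $\mathit{loc}$, we can give the atoms in $\Gamma\cup Q$ the same value at $g(u)$ as at $u$. For each $s\in S_0$, some child $u$ of the root satisfies $\at_s\wedge\phi$. As $\R(\iota)$ is the identity, $g(u)=(s,\e_1,\dots,\e_k)$. By Fact~\ref{fact.filt} this state satisfies $\phi$.
\end{proof}

\subsection{Finitely many threads only}

A set of threads leaves a bounded amount of information on each edge of the tree, namely the set of pairs of events used there. We list three properties of this information. We then show that these properties suffice to build a finite separating set of threads. Relations are composed from left to right, written with a semicolon.

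\begin{definition}[Certificate]
A \emph{certificate} for a separation problem is an epistemic state $(C,c_0)$ satisfying $\chi$, with a relation $G(c)\subseteq\E\times\E$ for each state $c$, such that (C1)--(C3) below hold. Here $\ran(c)$ is the range of $G(c)$, and for a path $\sigma$ through states $c,c_1,\dots,c_n$, with $n\geq0$, we put $G_\sigma=\id_{\ran(c)};G(c_1);\dots;G(c_n)$. Only states reachable from $c_0$ are considered.
\begin{description}
\item[(C1)] $G(c_0)$ is the identity on a non-empty subset of $\E_0$. If $c'$ is an $a$-successor of $c$, for $a\in I$, then $G(c')\subseteq\R(a)$ and the domain of $G(c')$ is $\ran(c)$.
\item[(C2)] Let $(\theta,\theta',Z)$ be a conflict. If paths $\sigma$ and $\sigma'$ start in the same state, and end in a $\theta$-state and a $\theta'$-state respectively, then $G_\sigma^{-1};G_{\sigma'}\not\subseteq Z$.
\item[(C3)] No funnel has infinitely many leaks. A \emph{funnel} is a finite or infinite path $c_0,c_1,\dots$ with sets $W_j\subseteq\ran(c_j)$ such that $W_j$ contains all $G(c_{j+1})$-predecessors of members of $W_{j+1}$. It \emph{leaks} at $j$ if some member of $W_j$ has a $G(c_{j+1})$-successor outside $W_{j+1}$.
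\end{description}
\end{definition}

\begin{lemma}\label{lem.nec}
A positive separation problem has a certificate.
\end{lemma}

\begin{proof}
Let the finite set $H$ separate on a tree satisfying $\chi$. At the root let $G$ be the identity on the values that $H$ takes there. At a child $v$ of $u$ let $G(v)=\{(h(u),h(v))\mid h\in H\}$. Then (C1) holds. If $\sigma$ leads from $w$ to $u$, then $(h(w),h(u))\in G_\sigma$ for all $h\in H$, and (C2) follows. Along a funnel, the number of $h\in H$ with $h(c_j)\in W_j$ never increases, and it decreases at each leak. This gives (C3).
\end{proof}

Only (C3) used that $H$ is finite. So by Example~\ref{ex.inf} this condition cannot be dropped.

\begin{lemma}\label{lem.mu}
Whether a separation problem has a certificate can be decided in time exponential in a polynomial of its size and of $2^{|\E|^2}$. If there is a certificate, there is a finite one.
\end{lemma}

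\begin{proof}
We describe the certificates in the $\mu$-calculus and apply Fact~\ref{fact.mu}. Encode $G$ by $|\E|^2$ fresh atoms. Condition (C1) is then a local condition on all reachable states. Given (C1), the statements `some path $\sigma$ from here with $G_\sigma=D$ ends in a $\theta$-state', for $D\subseteq\E\times\E$, are the least solution of the equations
\[
Y^\theta_D\ =\ (\theta\wedge\text{`$D=\id_{\ran}$'})\ \vee\ \bigvee_{a\in I}\ \bigvee_{D_1;D_2=D}\dia{a}(\text{`$G=D_1$'}\wedge Y^\theta_{D_2}).
\]
Condition (C2) says that $Y^\theta_D\wedge Y^{\theta'}_{D'}$ is false in all reachable states whenever $(\theta,\theta',Z)$ is a conflict and $D^{-1};D'\subseteq Z$. Condition (C3) says that no path is accepted by the B\"uchi automaton, with $2^{|\E|+1}$ states, that guesses the sets $W_j$ and signals the leaks. This is an alternating parity automaton of the required size.
\end{proof}

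Now fix a finite certificate and let $T$ be its unravelling. The nodes of $T$ inherit $G$, $\ran$ and the truth values of formulas. We first find finitely many threads that use all of $G$. The next lemma and its proof are adapted to trees from \cite[Lemma~3.5 and Proposition~3.10]{pop}.

\begin{lemma}\label{lem.lanes}
There is a finite set $L$ of threads on $T$ such that $\{\ell(u)\mid\ell\in L\}=\ran(u)$ for each node $u$, and $\{(\ell(u),\ell(v))\mid\ell\in L\}=G(v)$ for each child $v$ of $u$.
\end{lemma}

\begin{proof}
Let $n=|\E|$ and $K=|C|\cdot2^n$. A finite funnel has at most $K$ leaks. Otherwise two leaks would have the same pair $(c_j,W_j)$, and repeating the part between them would violate (C3).

Put $n(2n)^K$ tokens on each event in the range of the root. When going from $u$ to a child $v$, divide the tokens on each event as evenly as possible over its $G(v)$-successors. By (C1) each token traces out a thread. It suffices to show that every $\e\in\ran(u)$ carries at least $n$ tokens at $u$, for then every pair in $G(v)$ is used.

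We use induction on the depth of $u$. Let $u_0,\dots,u_d=u$ be the path from the root. Let $W_d=\{\e\}$, and let $W_j$ be the set of $G(u_{j+1})$-predecessors of members of $W_{j+1}$. These sets are non-empty and form a funnel. Let $t_j$ be the number of tokens in $W_j$ at $u_j$. If there is no leak at $j$, then $t_{j+1}\geq t_j$. In any case, each event in $W_j$ carries some number $m\geq n$ of tokens by the induction hypothesis, and sends at least $\lfloor m/n\rfloor\geq m/(2n)$ of them into $W_{j+1}$. So $t_{j+1}\geq t_j/(2n)$. Hence $t_d\geq t_0/(2n)^K\geq n$.
\end{proof}

We call the members of $L$ \emph{lanes}. The lanes need not separate. Condition (C2) promises, for each pair of nodes in conflict, a separating thread that may change lanes where two lanes meet. But there are infinitely many such pairs, and they can be arbitrarily far apart. Finitely many threads have to serve all of them, and a thread that has changed lanes for one pair may be out of position for the next.

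We isolate this as a problem on words. Let $L$ be a finite non-empty set, and let $\Sigma$ be a finite alphabet in which each letter comes with a two-element subset of $L$, its \emph{pair}. A letter is an opportunity to change between these two lanes. A word \emph{leads} from $\ell_0$ to $\ell_m$ if it has a subsequence of letters with pairs $\{\ell_0,\ell_1\},\dots,\{\ell_{m-1},\ell_m\}$, where $m\geq0$. By removing loops we may take $\ell_0,\dots,\ell_m$ distinct. A \emph{rule} is a map $\rho:\Sigma^*\to L$ such that, for each word $w$ and letter $\xi$, either $\rho(w\xi)=\rho(w)$ or $\{\rho(w),\rho(w\xi)\}$ is the pair of $\xi$.

\begin{lemma}\label{lem.words}
There is a finite set of rules with the following property. Any two words can be split as $x=x'x''$ and $y=y'y''$, with $x'$ and $y'$ both empty or ending in the same letter, such that whenever $x''$ leads from $r$ to $r_1$ and $y''$ leads from $r$ to $r_2$, some rule $\rho$ in the set has $\rho(x)=r_1$ and $\rho(y)=r_2$.
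\end{lemma}

\begin{proof}
Let $k=|L|$. Our rules will stay in lane $r$ except after certain marked positions, and will return to $r$ at the first opportunity. We first set up the marking.

\smallskip
{\bf Skeletons.} The positions of a word $w$ are $1,\dots,|w|$, and $w_{<i}$ is the prefix before position $i$. For a pair $\lambda$ and $i\leq|w|+1$, let $\prev_\lambda(i)$ be the last position before $i$ whose letter has pair $\lambda$, if there is one. Let $\Sk_d(w)$ be the set of positions obtained from $|w|+1$ by at least one and at most $d$ applications of maps $\prev_\lambda$. The size of this set is bounded in terms of $k$ and $d$. We have:
\begin{description}
\item[(S1)] If $i\in\Sk_d(w)$, then $\Sk_{d'}(w_{<i})\subseteq\Sk_{d+d'}(w)$.
\item[(S2)] If $j\in\Sk_d(w)$ and $j<i\leq|w|+1$, then $j\in\Sk_d(w_{<i})$.
\end{description}
The first is immediate. For the second, take a chain of applications from $|w|+1$ down to $j$, and consider the step that goes from some $i'\geq i$ to $\prev_\lambda(i')<i$. Then $\prev_\lambda(i')=\prev_\lambda(i)$, so the rest of the chain can be started from $i$.

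\smallskip
{\bf Stamps.} Let $K$ bound the size of the sets $\Sk_{3k}(w)$. There is a finite tournament in which, for every set of at most $K$ vertices, some vertex beats all of them \cite{erdos}. Going from left to right, give position $i$ a vertex $\nu(i)$ that beats $\nu(j)$ for all $j\in\Sk_{3k}(w_{<i})$, say the first such vertex in some fixed order. The \emph{stamp} of $i$ consists of its letter and $\nu(i)$. It does not depend on later letters, and there are finitely many stamps. By (S2):
\begin{description}
\item[(S3)] If $j<i$ are both in $\Sk_{3k}(w)$, then $\nu(i)$ beats $\nu(j)$. So the positions in $\Sk_{3k}(w)$ have distinct stamps, and their order is determined by their stamps.
\end{description}

{\bf The rules.} An \emph{itinerary} from $r$ consists of distinct lanes $r=\ell_0,\dots,\ell_m$, so $0\leq m<k$, and stamps $\beta_1,\dots,\beta_m$ such that the letter of $\beta_j$ has pair $\lambda_j=\{\ell_{j-1},\ell_j\}$. A position $i_n$ \emph{matches level} $n$ if the positions $i_j=\prev_{\lambda_j}(i_{j+1})$ exist for $j=n-1,\dots,1$, and $i_j$ has stamp $\beta_j$ for all $1\leq j\leq n$.

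Take a lane $r$ and two itineraries from $r$, with different first stamps if both have one. They determine a rule, which we describe by the moves of a token that reads a word. At level $j$ of an itinerary the token is in lane $\ell_j$. Level $0$ is common to both itineraries, and the token starts there. At level $j<m$ it \emph{climbs} to level $j+1$ if the position being read matches level $j+1$. At level $j\geq1$ it \emph{descends} to level $j-1$ if the letter being read has pair $\lambda_j$. Otherwise it stays. This is unambiguous, because $\lambda_j\neq\lambda_{j+1}$ and the first stamps differ. There are finitely many such rules.

\smallskip
{\bf Claim.} \emph{If after reading $w$ the token is at level at least $j\geq1$ of an itinerary, then the stamp $\beta_j$ of that itinerary occurs in $\Sk_{2k}(w)$.}

Let the last climb be to level $n$, at position $i_n$, with matching positions $i_n>\dots>i_1$. Then $j\leq n$ and $i_j\in\Sk_{k-1}(w_{<i_n+1})$. Let $w'$ be any prefix of $w$ that includes $i_n$, and let $t<k$ be the number of descents in $w'$ after $i_n$. We show by induction on $t$ that $i_j\in\Sk_{k+t}(w')$. For $w'=w$ this proves the claim.

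After $w'$ the token is at level $j'=n-t\geq j$. Let $i$ be the last position of $w'$ with pair $\lambda_{j'}$. Then $i\in\Sk_1(w')$ and $i\geq i_{j'}\geq i_j$. First suppose $i\leq i_n$. Then either $i_j=i$, or $i_j\in\Sk_{k-1}(w_{<i})$ by (S2). So $i_j\in\Sk_k(w')$, by (S1) in the second case. Next suppose $i>i_n$. Then the token moved at $i$ or at a later position of $w'$, since otherwise it would have read $i$ at level $j'$ without descending. That move was a descent. So the induction hypothesis applies to $w_{<i}$ and gives $i_j\in\Sk_{k+t-1}(w_{<i})$. Now apply (S1).

\smallskip
{\bf The splitting.} Let $x$ and $y$ be given. Call a stamp \emph{shared} if it occurs both in $\Sk_{3k}(x)$ and in $\Sk_{3k}(y)$. By (S3), the shared stamps occur in the same order in both sets. If there are none, let $x'$ and $y'$ be empty. Otherwise, let $x'$ and $y'$ end at the positions in these two sets that bear the last shared stamp. They then end in the same letter. No position of $\Sk_{3k}(x)$ within $x''$ has a shared stamp, and likewise for $y$.

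Let $x''$ lead from $r$ to $r_1$ through distinct lanes $\ell_0,\dots,\ell_m$, with pairs $\lambda_1,\dots,\lambda_m$. Choose the positions as late as possible: $i_{m+1}=|x|+1$ and $i_j=\prev_{\lambda_j}(i_{j+1})$. Then $i_1,\dots,i_m$ lie within $x''$ and belong to $\Sk_k(x)$. Their stamps $\beta_1,\dots,\beta_m$ complete a first itinerary, and $i_j$ matches level $j$. In the same way $y''$ gives a second itinerary, from $r$ to $r_2$. Its first stamp $\gamma$, if it has one, is not shared and so does not occur in $\Sk_{3k}(x)$. In particular $\gamma\neq\beta_1$. So the two itineraries determine a rule $\rho$.

We show for $j=0,\dots,m$ that after reading $x_{<i_{j+1}}$ the token is at level $j$ of the first itinerary. Note that $\Sk_{2k}(x_{<i_{j+1}})\subseteq\Sk_{3k}(x)$, by (S1) if $j<m$ and trivially if $j=m$.

The token is on the first itinerary, at level at least $j$. For $j=0$ this holds because otherwise, by the Claim, $\gamma$ would occur in $\Sk_{3k}(x)$. For $j\geq1$ the token was at level $j-1$ just before $i_j$, so it climbed at $i_j$, and no letter strictly between $i_j$ and $i_{j+1}$ has pair $\lambda_j$.

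The token is not at a higher level. If it were, then $j<m$, and by the Claim some position of $\Sk_{3k}(x)$ before $i_{j+1}$ would have stamp $\beta_{j+1}$. But $i_{j+1}$ has that stamp too, which contradicts (S3).

For $j=m$ we obtain $\rho(x)=r_1$. By symmetry $\rho(y)=r_2$.
\end{proof}

\begin{proposition}\label{prop.cert}
A separation problem is positive iff it has a certificate.
\end{proposition}

\begin{proof}
One direction is Lemma~\ref{lem.nec}. For the other, take a finite certificate (Lemma~\ref{lem.mu}), its unravelling $T$, and lanes $L$ (Lemma~\ref{lem.lanes}). The \emph{colour} of a node $u$ consists of the corresponding state of the certificate and the tuple $(\ell(u))_{\ell\in L}$. There are finitely many colours. Let a letter consist of a colour and a two-element subset of $L$, which is its pair.

For a child $v$ of $u$, let the \emph{block} of $v$ be a word listing all letters with the colour of $v$ and a pair $\{\ell,\ell'\}$ such that $\ell(u)=\ell'(u)$. Let $w(u)$ be the concatenation of the blocks along the path from the root to $u$. For a rule $\rho$, let $h_\rho(u)$ be the value at $u$ of the lane $\rho(w(u))$. This is a thread. Indeed, for a child $v$ of $u$, the lanes $\rho(w(u))$ and $\ell=\rho(w(v))$ have the same value at $u$, so $(h_\rho(u),h_\rho(v))=(\ell(u),\ell(v))$. We show that the threads $h_\rho$, for the finitely many rules of Lemma~\ref{lem.words}, separate.

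Let $(\theta,\theta',Z)$ be a conflict, and let $u\models\theta$ and $v\models\theta'$. Split $x=w(u)$ and $y=w(v)$ as in that lemma. If $x'$ and $y'$ are empty, let $u_0$ and $v_0$ be the root. Otherwise let them be the nodes in whose blocks $x'$ and $y'$ end. In both cases $u_0$ and $v_0$ have the same colour. Let $\sigma$ be the path $u_0,\dots,u_d=u$ and let $\sigma'$ be the path from $v_0$ to $v$. In the certificate these paths start in the same state. By (C2) there are events $\z,\e,\f$ with
\[
(\z,\e)\in G_\sigma,\qquad(\z,\f)\in G_{\sigma'},\qquad(\e,\f)\notin Z.
\]
Take a lane $r$ with $r(u_0)=\z$. As the colours agree, also $r(v_0)=\z$.

Take events $\z=\z_0,\dots,\z_d=\e$ with $(\z_{j-1},\z_j)\in G(u_j)$. Let $\ell_0=r$, and for $j\geq1$ let $\ell_j$ be a lane with values $\z_{j-1}$ at $u_{j-1}$ and $\z_j$ at $u_j$. The lanes $\ell_{j-1}$ and $\ell_j$ have the same value at $u_{j-1}$. So they are equal, or they form the pair of a letter in the block of $u_j$. The blocks of $u_1,\dots,u_d$ lie entirely in $x''$. Hence $x''$ leads from $r$ to a lane $r_1$ with $r_1(u)=\e$. Likewise $y''$ leads from $r$ to a lane $r_2$ with $r_2(v)=\f$. Lemma~\ref{lem.words} now gives a rule with $h_\rho(u)=\e$ and $h_\rho(v)=\f$.
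\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}, upper bounds]
By Propositions~\ref{prop.sol}, \ref{prop.sep} and~\ref{prop.cert}, an instance is realizable iff its separation problem has a certificate. Lemma~\ref{lem.mu} decides this in doubly exponential time, and in exponential time if $\Rep$, and with it $\E$, is fixed. If the answer is yes, a search through all candidates finds a solution, and Proposition~\ref{prop.sol} turns it into a plan.
\end{proof}

The counterpart for restricted events of the arbitrary change result of \cite{dk} follows.

\begin{corollary}
Given a repertoire $\Rep$ and finite epistemic states $(M,s)$ and $(M',s')$, it is decidable whether some $\Rep$-plan transforms $(M,s)$ into a state bisimilar to $(M',s')$.
\end{corollary}

\begin{proof}
Take as the goal the characteristic formula of $(M',s')$ over the atoms that are true somewhere in $M$ or $M'$. After the plan of Proposition~\ref{prop.sol}, all other atoms are false everywhere.
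\end{proof}

\subsection{A matching lower bound}

A few small types can have a large product. We use this to lay out an exponentially long tape.

\begin{proposition}\label{prop.hard}
Realizability is 2\EXP-hard, even for two agents $a,b$, a one-state initial model, no protected atoms, and goals of the form $p\wedge[A^*]\psi$ with $\psi$ basic.
\end{proposition}

\begin{proof}
We reduce from acceptance by alternating Turing machines in exponential space \cite{cks}. Take a machine that halts along every computation path and has two moves, numbered $0$ and $1$, in each non-halting configuration. On the non-empty input $w$ it stays within the first $2^n$ cells, where $n$ is polynomial in $|w|$. Let $N$ be the product of the first $n+|w|+2$ primes.

For each of these primes $m$, the repertoire has a \emph{clock} type. Its events are the integers modulo $m$, with $0$ actual, $a$ adds one, and $b$ is the identity. There are also two \emph{shift} types on $\{0,1\}^2$, with actual events $(0,0)$ and $(0,1)$. In these, $a$ is the identity and $b$ leads from $(x,y)$ to all $(y,z)$. The initial model has one state, reflexive for both agents.

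Let $\Delta$ consist of the possible cell contents (a tape symbol, possibly with the head and its state), a boundary symbol $\#$, and an error symbol. Let $f_i:\Delta^3\to\Delta$ give the new content of the middle one of three cells under move $i$. A cell with $\#$ keeps it, unless a head moves onto that cell, which gives the error symbol. Let $\gamma_0=\#$, let $\gamma_1,\dots,\gamma_{|w|}$ be the initial contents of the input cells, and let $\gamma_{|w|+1}$ be blank. As atoms we use the members of $\Delta$, $d_0,d_1$ and $t_0,\dots,t_{|w|+1}$. The goal is $t_0\wedge[A^*]\psi$, where $\psi$ says:
\begin{enumerate}
\item $\dia{a}\top$; exactly one member of $\Delta$ holds, and it is neither the error symbol nor rejecting; exactly one $d_i$ holds, and $d_i\to[a]d_i$;
\item $t_j\to\gamma_j\wedge[a]t_{j+1}$ for $j\leq|w|$, and $t_{|w|+1}\to\gamma_{|w|+1}\wedge[a](t_{|w|+1}\vee t_0)$;
\item $x\wedge[a]y\wedge[a][a]z\to[a][b](d_i\to f_i(x,y,z))$, for all $x,y,z\in\Delta$ and both $i$;
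\item a cell with an existential state satisfies $\dia{b}\top$, and a cell with a universal state satisfies $\dia{b}d_0\wedge\dia{b}d_1$.
\end{enumerate}
The instance has polynomial size.

Suppose that it has a solution. In a product of these types, the $a$-relation is the graph of an automorphism $\tau$ of finite order, which advances all clocks. By item~1, the reachable part of the solution is closed under $\tau$. By item~2, some run of consecutive $\tau$-images of the actual state spells the initial configuration between two symbols $\#$. Now let any reachable run spell a configuration between two symbols $\#$, and let its head cell $x$ have a $b$-successor $y\models d_i$. Then $\tau^jy$ is a $b$-successor of $\tau^jx$ for all integers $j$. By items~1 and~3, the corresponding run through $y$ spells the result of move $i$ between two symbols $\#$. By item~4 and induction on the remaining running time, the machine accepts from every configuration obtained in this way. So it accepts $w$.

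Conversely, take a finite accepting computation tree. Form a model whose states are the pairs $(u,j)$ of a node $u$ and a residue $j$ modulo $N$. Let $a$ lead from $(u,j)$ to $(u,j+1)$, and let $b$ lead from $(u,j)$ to $(v,j)$ for the children $v$ of $u$. Write $\#$ at $(u,0)$ and the configuration of $u$ in the other cells. Let $d_i$ record the move that led to $u$ (take $d_0$ at the root), and put the $t_j$ on the root configuration only. Then the goal holds at cell $0$ of the root. Take the clock coordinates $j\bmod m$. For each node $u_0$ also take a shift coordinate, whose first bit says whether $u_0$ is the parent of $u$ and whose second bit says whether $u=u_0$. These coordinates identify the model with a subframe of a product. So it is a solution.
\end{proof}

\subsection{Normal forms over a repertoire}

Van Ditmarsch and Kooi show that every update corresponds to a sequence of updates with single assignments, at the cost of auxiliary atoms. Such a sequence has to work in all epistemic states, including infinite ones. We can ask for the same kind of normal form with restricted types.

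\begin{definition}[Implementation]
A plan \emph{implements} $(\U,\e)$ if there is a finite set $W$ of atoms, none of which occurs in or is assigned by $\U$, with the following property. In every epistemic state where $(\U,\e)$ is executable the plan is executable too, and the two results are bisimilar over $P\setminus W$.
\end{definition}

One finite model suffices to test this. Assume that $\pre(\e)$ is satisfiable, as otherwise every plan will do. Let $P_\U$ be the set of atoms that occur in or are assigned by $\U$. Let $\Gamma$ be the Fischer--Ladner closure of $P_\U$, the preconditions, and the postconditions for atoms in $P_\U$. For a state $s$ of any model, let $\tau(s)$ be the set of formulas in $\Gamma$ that are true at $s$.

The model $N$ has as its states all sets of the form $\tau(s)$. These can be computed, since PDL is decidable. There is an $a$-arrow from $t$ to $t'$ iff $[a]\psi\in t$ implies $\psi\in t'$. The atoms true at $t$ are those in $t$ and a fresh \emph{name} $n_t$. On any model, $\tau$ is a homomorphism to $N$. Fact~\ref{fact.filt}, applied to a model on which $\tau$ is onto, shows that each state $t$ of $N$ satisfies exactly those formulas of $\Gamma$ that it contains.

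The \emph{test instance} is $(\Rep,N,S_0,Q,\phi)$. Here $S_0=\{t\mid\pre(\e)\in t\}$, the set $Q$ consists of the names, and $\phi$ is the disjunction, for $t\in S_0$, of the characteristic formulas of $(N\otimes\U,(t,\e))$ over $P_\U\cup Q$.

\begin{theorem}\label{th.impl}
Some $\Rep$-plan implements $(\U,\e)$ iff the test instance is realizable. So it is decidable, given a repertoire $\Rep$ and an update, whether some $\Rep$-plan implements that update.
\end{theorem}

\begin{proof}
Let a plan implement $(\U,\e)$. Realizability of the test instance does not depend on which fresh atoms serve as names. So we may assume that the names are not in $W$ and that the plan does not mention or assign them. The plan then realizes the test instance.

Conversely, let $X$ be a solution. Build the plan of Proposition~\ref{prop.sol}, but with $\delta_t$ the conjunction of the formulas in $t$ and the negations of those in $\Gamma\setminus t$. Let $W$ be the set of recording atoms. In an arbitrary model $M$, this plan produces the model $X_M$ whose states are the tuples $(s,x)$ with $(\tau(s),x)\in X$. Atoms in $P_\U$ have the value that they have at $(\tau(s),x)$. The other atoms outside $W$ have the value that they have at $s$.

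Link $(s,x)$ in $X_M$ to $(s,\f)$ in $M\otimes\U$ iff $(X,(\tau(s),x))$ and $(N\otimes\U,(\tau(s),\f))$ are bisimilar over $P_\U\cup Q$. If $M,s\models\pre(\e)$, then $\tau(s)\in S_0$. So the plan is executable, and the two actual states are linked, because the name of $\tau(s)$ selects the right disjunct of $\phi$. We check that linking is a bisimulation over $P\setminus W$.

{\bf atoms}: An atom $p\in P_\U$ is true at $(s,x)$ iff $N,\tau(s)\models\post(\f)(p)$, iff $M,s\models\post(\f)(p)$. The other atoms outside $W$ are unchanged on both sides.

{\bf forth}: Let $(s',x')$ be an $a$-successor of $(s,x)$. As $\tau$ is a homomorphism, $(\tau(s'),x')$ is an $a$-successor of $(\tau(s),x)$. So it is bisimilar to some $a$-successor $(t',\f')$ of $(\tau(s),\f)$. The names force $t'=\tau(s')$. Hence $M,s'\models\pre(\f')$, and $(s',\f')$ is an $a$-successor of $(s,\f)$ linked to $(s',x')$.

{\bf back}: Let $(s',\f')$ be an $a$-successor of $(s,\f)$. Then $(\tau(s'),\f')$ is an $a$-successor of $(\tau(s),\f)$, so it is bisimilar to some $a$-successor $(t',x')$ of $(\tau(s),x)$. Again $t'=\tau(s')$. So $(s',x')$ belongs to $X_M$, is an $a$-successor of $(s,x)$, and is linked to $(s',\f')$.
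\end{proof}

If the formulas of $\U$ are basic, then so are the formulas of this plan.

\subsection{Change of knowledge only}

For knowledge we can say outright how repertoires compare. An \emph{$S5$ repertoire} is a repertoire in which all relations are equivalence relations and which, with each type $(\F,\e)$, contains $(\F,\f)$ for all $\f\in\F$.

\begin{definition}[Observation order]
Let $A^+=A\cup\{\omega\}$, and let $\R(\omega)$ be the identity relation in every frame. So $\omega$ is an imaginary agent who observes everything. For $b,c\in A^+$, put $b\leq_\Rep c$ if $\R(c)\subseteq\R(b)$ in every type of $\Rep$.
\end{definition}

Thus $b\leq_\Rep c$ means that $c$ always observes at least as much as $b$. If this fails, then some type contains two events that $b$ can tell apart and $c$ cannot. These two events act as a coin that $b$ sees and $c$ does not. Other agents may see that coin too, but secret sharing deals with this.

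\begin{theorem}\label{th.s5}
Let $\Rep$ and $\Rep'$ be $S5$ repertoires. Every $\Rep'$-update is implemented by some $\Rep$-plan iff ${\leq_\Rep}\subseteq{\leq_{\Rep'}}$.
\end{theorem}

\begin{proof}
From left to right, let $b\leq_\Rep c$ and let $(\e,\f)\in\R(c)$ in a frame of $\Rep'$. We may assume $c\in A$. Consider the update on this frame with actual event $\e$ and preconditions $\top$, in which each event makes its own atom true and the atoms of the other events false. Execute it, and a plan implementing it, in the one-state $S5$ model. The plan produces a subframe of a product of $\Rep$-types, so there the $c$-relation is contained in the $b$-relation. By bisimilarity, its actual state $x$ has a $c$-successor $y$ satisfying the atom of $\f$. If $b\in A$, then $y$ is also a $b$-successor of $x$, and bisimilarity gives $(\e,\f)\in\R(b)$. If $b=\omega$, then $x=y$, and so $\e=\f$.

From right to left, let $(\U,\e)$ be an $\Rep'$-update and let $\F$ be the connected component of $\e$. For $b\in A^+$ put $C_b=\{c\in A\mid b\not\leq_\Rep c\}$. For each $c\in C_b$, choose two events in some frame of $\Rep$ that are $c$-related but not $b$-related. Call them $0$ and $1$, and call this two-element subframe the \emph{$(b,c)$-coin}.

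For a large enough $n$, choose maps $\code_b:\F\to\{0,1\}^n$ such that $\code_b(\f)=\code_b(\f')$ iff $(\f,\f')\in\R(b)$. If $C_b$ is empty, then $\R(b)$ contains the relations of all agents, also in $\F$. It is then universal on $\F$, and we take $\code_b=0$. Let $Y$ be the set of families $y=(y_{b,c})_{b\in A^+,\,c\in C_b}$ of vectors in $\{0,1\}^n$ for which some $\f\in\F$ satisfies
\[
\sum_{c\in C_b}y_{b,c}=\code_b(\f)\pmod 2\qquad\text{for all }b\in A^+.
\]
The equation for $\omega$ shows that $\f$ is unique; call it $g(y)$. The map $g$ is onto $\F$. Read each bit of $y_{b,c}$ as an event of the $(b,c)$-coin. This makes $Y$ a subframe of a product of frames of $\Rep$. (If there are no coins, identify the single point of $Y$ with any event of such a frame.) Let $a\in A$.

{\bf forth}: If $y$ and $y'$ are $a$-related, then $y_{a,c}=y'_{a,c}$ for all $c\in C_a$. So $g(y)$ and $g(y')$ have the same $\code_a$, and they are $a$-related.

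{\bf back}: Let $g(y)$ be $a$-related to $\f'$. If $a\notin C_b$, then $\R(a)\subseteq\R(b)$ in $\F$, so $y$ already satisfies the equation for $b$ and $\f'$. If $a\in C_b$, change $y_{b,a}$ so that this equation holds. This gives a $y'$ with $g(y')=\f'$. Only $(b,a)$-coins were changed, so $y'$ is $a$-related to $y$.

Choose the actual events according to some $y_0$ with $g(y_0)=\e$. Let $X$ consist of the pairs $(t,y)\in N\times Y$ such that $(t,g(y))$ is a state of $N\otimes\U$, with the valuation of that state. By {\bf forth} and {\bf back}, the map $(t,y)\mapsto(t,g(y))$ is a bisimulation. So $X$ solves the test instance, and Theorem~\ref{th.impl} applies.
\end{proof}

Implementations can be substituted for the steps of a plan, with new auxiliary atoms each time. So two $S5$ repertoires implement the same updates iff they have the same observation order.

\begin{corollary}\label{cor.s5}
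Up to the updates that they implement, $S5$ repertoires correspond one-to-one to the preorders on $A^+$ in which $\omega$ is a greatest element. For two agents there are seven. Over the repertoire of semi-private types for two agents, realizability of goals without update operators is \EXP-complete.
\end{corollary}

\begin{proof}
Such a preorder is the observation order of the repertoire of semi-private types for those $B\subseteq A$ for which $B\cup\{\omega\}$ is upward closed. For two agents there are four preorders with no agent equivalent to $\omega$, two with one such agent, and one with both.

The repertoire of all semi-private types has the smallest observation order, so it implements every $S5$ update. This includes the update of \cite{dk} that builds a given finite $S5$ model from the one-state $S5$ model. Hence the goals realizable from that state are exactly the formulas with a finite $S5$ model. For two agents with common knowledge, this is an \EXP-hard set \cite{hm}.
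\end{proof}

\section{Comparison to other approaches}\label{sec.other}

\paragraph*{Arbitrary change and synthesis}
The question that we answer comes from \cite{dk}, and so does the use of characteristic formulas and of fresh atoms as memory. Hales \cite{hales} synthesizes purely epistemic action models for basic goals, with no restriction on their frames. French, Hales and Tay \cite{fht} build action models from a few operators, up to a given modal depth. Their learning operator can be nested, so it produces new frames. We use sequential composition only, we require full bisimilarity, and the repertoire is part of the input. Logics that quantify over particular kinds of event are surveyed in \cite{tba}. We know of no earlier decision procedure for sequences of events of arbitrarily given types.

\paragraph*{Epistemic planning}
With a finite list of fully specified updates, plan existence is undecidable \cite{ba}, even without ontic change \cite{ab,achilleos}. It is decidable when preconditions and postconditions are propositional \cite{ywl}. Theorem~\ref{th.main} does not follow from the latter result, because our plans may use unboundedly many atoms and updates. It shows that the undecidability is not caused by the observation patterns alone. Whatever finitely many patterns are given, the problem becomes decidable once the planner may choose the formulas.

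\paragraph*{Horn classes of frames}
Classes of frames that are closed under products and subframes are usually presented by universal Horn axioms. Their modal logics, for a single relation, are studied in \cite{hs,mo}, and the difference between finite and arbitrary models in \cite{mow}. Our classes are presented by generators. Take the one-state reflexive model as the initial model and let every event be actual. Theorem~\ref{th.main} then says that PDL satisfiability is decidable over the subframes of finite products of any finitely many finite frames, with any number of relations.

\paragraph*{Populations and time-stamps}
The relations $G$ and condition (C3) are the transfer graphs and the finite capacity condition of Bertrand et al.\ \cite{pop}; our funnels are the complements of their accumulators. Their problem concerns where the tokens are at one moment of one play. Ours concerns where the same token is at two arbitrary nodes of a tree, and this is what Lemma~\ref{lem.words} is for. Its proof borrows two ideas. Tournaments serve as bounded time-stamps in \cite{il}, and finitely many names are reused by remembering a bounded part of the past in Rosati's finite chase \cite{rosati}. The sharing scheme in Theorem~\ref{th.s5} is that of Ito, Saito and Nishizeki \cite{isn}.

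\section{Further research}

Our proof needs an unlimited supply of atoms that can be assigned. We do not know whether Theorem~\ref{th.main} holds when that supply is bounded, or when there is no ontic change at all. In the latter case an event can only be recorded in the beliefs of the agents. Our plans are also carried out by an outsider. It would be natural to require that each event is performed by an agent who knows its precondition.

The decision procedure is optimal, but the plans that come out of Lemmas~\ref{lem.lanes} and~\ref{lem.words} are extremely long. We have not determined the length of shortest plans. Finally, Example~\ref{ex.formal} shows an obstruction for belief that has no counterpart in Theorem~\ref{th.s5}: false beliefs can run out along a path. An explicit classification of $KD45$ repertoires would have to take this into account.

\end{document}
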